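# Threshold vaccination can lock an age-structured SIRD epidemic at herd immunity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the age-structured SIRD model studied here, a class of age is vaccinated while its number of infected individuals exceeds a threshold. This is the saturated form of a feedback law of Sonveaux, Prieur, Besançon and Winkin. The thresholds and the initial infections are fixed, and the population size $N$ tends to infinity. For every irreducible contact matrix, the death toll and the duration of the outbreak are $O(\sqrt N)$. For a growing outbreak with one class, or with slow enough vaccination, the toll is bounded. A sharp criterion is then obtained for reciprocal contacts, a single triggered class, short campaigns and a small seed. Apart from a borderline case, an explicit inequality decides between two behaviors. Either the toll is bounded, or the loop locks at the herd immunity threshold, the epidemic curve has a $\operatorname{sech}^2$ profile on the time scale $\sqrt N$, and the toll is an explicit multiple of $\sqrt N$ to leading order. In particular, faster vaccination can multiply the number of deaths by an unbounded factor.

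## I. Introduction

Vaccination is often reactive. A campaign opens in a class of age when the cases in that class pass an alert level, and it closes when they fall back. The constrained feedback of Sonveaux, Prieur, Besançon and Winkin [1] is a rule of this kind. The results of [1] on this rule concern the convergence of the infected populations to zero and the finiteness of the number of switches. Since the infection also vanishes without control, a quantitative question remains: "how long does the outbreak last, and how many people die, when the population is large compared with the alert levels?"

Related questions have been considered in other settings. For one class, campaigns that start at a prevalence threshold and continue until herd immunity are studied in [2]. For the age-structured model, a predictive controller whose optimal cost bounds the death toll is designed in [3]. The $\operatorname{sech}^2$ shape of a near-critical epidemic goes back to [4], and the plateaus of an epidemic that is assumed to be critical are analyzed in [5]. A self-driven critical phase, lasting approximately $\sqrt N$, is reported in [6] for a model with stochastic parameters. In the usual feedback mechanisms for self-organized criticality [7], the control parameter moves in both directions. Vaccination cannot be undone, so a single overshoot makes the epidemic subcritical for good. The effect proved below, in which the overshoot never occurs, does not seem to have been described.

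First, for any irreducible contact matrix, the infected populations are bounded by $Ce^{-ct/\sqrt N}$, and the death toll by $C\sqrt N$ (Theorem 1). For a growing outbreak, the toll stays bounded if there is one class or if vaccination is slow enough (Proposition 1).

Then the order $\sqrt N$ is shown to occur without any tuning to criticality (Theorem 2). Assume that contacts are reciprocal, that only one class is triggered, that campaigns are short and that the seed is small. Let $h$ be the fraction of the susceptibles of that class that must be immunized to reach herd immunity. When the removal rates are equal, the criterion compares the initial reproduction number $\mathcal R$ with

$$\frac{1}{h}\ln\frac{1}{1-h}.$$

If $\mathcal R$ is larger, the toll is bounded. If $\mathcal R$ is smaller, the toll is asymptotic to an explicit multiple of $\sqrt N$. The reason is that, in the infinite population limit, if the first campaign falls short of herd immunity then so does every later one. Under an additional spectral inequality, the number of campaigns tends to infinity with $N$ for almost every small seed (Proposition 2).

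Section II describes the model. The general bounds are proved in Section III and the criterion in Section IV. Examples are worked out in Section V, and one computation is deferred to the Appendix.

## II. Model Formulation

For $k=1,\dots,n$, the model of [1] reads

$$
\begin{aligned}
\dot S_k&=-\lambda S_k\sum_j \frac{M_{kj}I_j}{N_j}-p_k\theta_kS_k,\\
\dot I_k&=\lambda S_k\sum_j \frac{M_{kj}I_j}{N_j}-\gamma_kI_k,\qquad \dot D_k=\gamma_{D_k}I_k ,
\end{aligned}\tag{1}
$$

with $R_k=N_k-S_k-I_k-D_k$. Here $\lambda>0$, $p_k\in(0,1]$, and $\gamma_k\ge\gamma_{D_k}>0$ is the sum of the recovery and death rates. The contact matrix $M\neq0$ is non-negative and irreducible. The feedback is

$$
\theta_k=\theta_{sup}\,\varphi\Big(\frac{I_k-\tilde I_k}{\delta_k\tilde I_k}\Big),\tag{2}
$$

where $\varphi=0$ on $(-\infty,0]$, $\varphi=\frac4\pi\arctan$ on $[0,1]$, and $\varphi=1$ on $[1,\infty)$. The capacity $\theta_{sup}$, the thresholds $\tilde I_k$ and the ramp widths $\delta_k$ are positive. A *campaign* in class $k$ is a maximal time interval on which $I_k>\tilde I_k$.

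Let $N_k=\nu_kN$, with fixed $\nu_k>0$ of sum one. Put $s_k=S_k/N_k$, $v_k(I_k)=p_k\theta_k$ and $B_{kj}=\lambda\nu_kM_{kj}/\nu_j$. The closed loop becomes

$$
\dot s_k=-s_k\Big(v_k(I_k)+\frac{(BI)_k}{\nu_kN}\Big),\qquad \dot I=A(s)I,\tag{3}
$$

with $A(s)=\operatorname{diag}(s)B-\operatorname{diag}(\gamma_k)$. The initial conditions are $I(0)=I^0$ and $s_k(0)=s^0_k-I^0_k/N_k$. The vector $s^0\in(0,1]^n$ and the nonzero *seed* $I^0\ge0$ are fixed, and $N$ is always assumed large. The death toll is

$$\mathcal D_N=\sum_k\gamma_{D_k}\int_0^\infty I_k\,dt .$$

System (3) is unchanged when $I$, $\tilde I$ and $N$ are multiplied by the same number. Large $N$ therefore only means that the thresholds are small fractions of the population.

The value $N=\infty$ is allowed in (3), and the corresponding solution is called the *limit solution*. The vector field is locally Lipschitz, so the solutions converge to the limit solution on bounded time intervals as $N\to\infty$.

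For positive $s$, let $\sigma(s)$ be the Perron eigenvalue of the irreducible Metzler matrix $A(s)$. Let $r(s)$ and $\ell(s)$ be its positive right and left eigenvectors, with $r_1=1$ and $\ell^Tr=1$. These quantities are smooth in $s$. The *weights* $w_k=\ell_kr_k$ have sum one, and

$$
s_k\frac{\partial\sigma}{\partial s_k}=\ell_ks_k(Br)_k=w_k(\sigma+\gamma_k)>0.\tag{4}
$$

The herd immunity threshold is the surface $\sigma=0$. The norm $|\cdot|$ is the $\ell^1$ norm, and $\asymp$ denotes equality up to positive constant factors.

## III. Dynamical Analysis

In this section, $c$ and $C$ denote positive constants independent of $t$ and of $N\le\infty$.

**Lemma 1.** *One has $|I(t)|\le C$ and $s_k(t)\ge c$. The function $V=\ell(s)^TI$ satisfies $V\asymp|I|$ and, for $t'\le t$,*

$$
\Big|\ln\frac{V(t)}{V(t')}-\int_{t'}^t\sigma(s(\tau))\,d\tau\Big|\le C|s(t)-s(t')|.\tag{5}
$$

**Proof.** Let $Y=\sum_k\max\{I_k,(1+\delta_k)\tilde I_k\}$. When $I_k>(1+\delta_k)\tilde I_k$, one has $-\dot s_k\ge p_k\theta_{sup}s_k$, hence $\dot I_k\le Cs_kY\le-C\dot s_kY$. Therefore $\dot Y\le-CY\sum_k\dot s_k$ almost everywhere, and $|I|\le Y\le Y(0)e^{Cn}$.

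Choose $c_0\in(0,1)$ such that $s_k\le c_0$ implies $s_k(BI)_k\le\gamma_k\tilde I_k/2$. While $s_k>c_0$, the integral of $v_k$ is at most $\ln(1/c_0)$. Once $s_k\le c_0$, the variable $I_k$ falls permanently below $\tilde I_k$ within a bounded time. Thus $\int_0^\infty v_k\le C$. For finite $N$, (1) also gives $\int_0^\infty I_j\le N_j/\gamma_j$. Integrating (3) yields $s_k\ge c$.

So $s$ stays in a compact set on which $\ell$ is smooth and positive. Then $V\asymp|I|$ and $|\dot V/V-\sigma|\le C|\dot s|$. Since each $s_k$ is monotone, (5) follows. $\square$

**Remark 1.** The law of [1] has two further ingredients: a cutoff when $S_k$ is below a fixed number, and the factor $\min\{\theta_k^{lin},\theta_{sup}\}$ in place of $\theta_{sup}$. By Lemma 1, the cutoff is inactive for large $N$. The linearizing input $\theta_k^{lin}$ satisfies

$$p_ks_k(BI)_k\,\theta^{lin}_k=\alpha_1^kI_k+O(1)$$

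along the solutions of (3), uniformly in $N$ and in the gain $\alpha_1^k$. This gain is only bounded from below in [1, Theorem 2]. If it is large enough, independently of $N$, the saturation is active whenever $I_k\ge\tilde I_k$. The solutions studied here are then exactly those of the constrained state feedback of [1]. $\circ$

**Theorem 1.** *For finite $N$, one has $|I(t)|\le Ce^{-ct/\sqrt N}$ for all $t\geq0$. Hence $\mathcal D_N\le C\sqrt N$, and fewer than one individual is infected after a time $C\sqrt N$.*

**Proof.** Let $G(t)=\int_0^t\sigma(s(\tau))d\tau$. By Lemma 1, $|I|\asymp e^G$ and $G\le C$. Since $B$ has no zero column, (3) and (4) give $\ddot G\le-ce^G/N$. In particular $G$ is concave.

Put $T=K\sqrt N$ and suppose that $G(T)>-1$. Then $G\ge-1$ on $[0,T]$, so $\ddot G\le-c/(eN)$ there and $G(T/2)\ge-1+cK^2/(8e)$. This is impossible for a large constant $K$. Hence $G(T)\le-1$, and concavity gives $G(t)\le-t/T$ for $t\ge T$. $\square$

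The loop is said to *escape* if the limit solution satisfies $\sigma(s(t_1))<0$ at some time $t_1$, and to *lock* otherwise. If it escapes, then $\sigma(s(t))\le-c$ for $t\ge t_1$ and all large $N$. By (5), it follows that $|I(t)|\le Ce^{-ct}$ and that $\mathcal D_N$ is bounded.

**Proposition 1.** *The loop escapes if the limit solution satisfies $I_k(t_1)>\tilde I_k$ for all $k$ at some time $t_1$. When $\sigma(s^0)>0$, this happens in each of the following cases:*

*(a) $n=1$;*

*(b) $\theta_{sup}$ is small enough, the other data being fixed;*

*(c) $\tilde I$ is proportional to $r(s^0)$ and the seed is small enough.*

**Proof.** Let $s^\infty=\lim_{t\to\infty}s(t)$, suppose that $\sigma(s^\infty)\ge0$, and put $\ell=\ell(s^\infty)$. Then $\ell^T\dot I\ge\ell^TA(s^\infty)I\ge0$, so $\ell^TI(t)\ge(1+c)\ell^T\tilde I$ for $t\ge t_1$. At each such time some class has $I_k\ge(1+c)\tilde I_k$. Thus $\sum_kv_k$ is bounded away from zero and $\prod_ks_k\to0$, which contradicts Lemma 1.

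In case (a), either $I$ starts above its threshold or it reaches it with a positive derivative. For (b), all the components of $I$ tend to infinity when $\theta_{sup}=0$, and the solution depends continuously on $\theta_{sup}$.

In case (c), consider the first time at which a threshold is reached. By the Perron–Frobenius theorem, the state at that time tends to $(s^0,\tilde I)$ as $I^0\to0$. At this point $\dot I=\sigma(s^0)\tilde I$ is positive, and continuous dependence gives the claim. $\square$

## IV. Locking at herd immunity

### A. Setting and criterion

**Assumption 1.** One has $n\ge2$, and:

1. Contacts are reciprocal: $\nu_kM_{kj}=\nu_jM_{jk}$.
2. There are $s^\star$ with $\sigma(s^\star)=0$ and $u_0>0$ such that $s^0=s[u_0]$, where $s[u]=(e^us_1^\star,s_2^\star,\dots,s_n^\star)$.
3. The vector $I^\star=\tilde I_1r(s^\star)$ satisfies $I_j^\star<\tilde I_j$ for $j\ge2$.

The second item says that the outbreak grows and that vaccinating class 1 can stop it. The third will ensure that no other class is triggered.

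Write $x=I_1$, $y=(I_2,\dots,I_n)^T$, $\gamma=\gamma_1$, $\theta=p_1\theta_{sup}$, $\delta=\delta_1$ and $v=v_1$. Let $A[u]=A(s[u])$ and $\sigma[u]=\sigma(s[u])$, and define

$$
z(u)=1+\frac{\sigma[u]}{\gamma},\qquad Z(u)=\frac{u}{1-e^{-u}},\qquad \Delta=\frac{Z(u_0)-z(u_0)}{u_0}.\tag{6}
$$

The function $Z$ is increasing, and $u/2\le Z(u)-1\le u$ for $u>0$. With the notation of Section I, $h=1-e^{-u_0}$ and $Z(u_0)=-h^{-1}\ln(1-h)$. If all the $\gamma_k$ are equal, then $z(u_0)=\mathcal R$.

Along a solution, put

$$u(t)=u_0-\int_0^tv,\qquad F=s_1^\star(BI)_1,\qquad \rho=\frac Fx,\qquad g=\frac{\dot x}{x}.$$

Thus $u(t)$ is the vaccination effort still needed for herd immunity. The function $\Theta(x)=\int_0^xv(x')\,dx'/x'\ge0$ is the integral that appears in the one-class computation of [1, Proposition 3]. It satisfies

$$\frac{d}{dt}\Theta(x)=vg=-g\,\dot u.\tag{7}$$

The following heuristic motivates (6). For $N=\infty$ one has $g=e^u\rho-\gamma$. If $\rho$ stayed frozen during the first campaign, an effort $U$ would give $\Theta=\gamma\big(z(u_0)(1-e^{-U})-U\big)$. The campaign would end when $Z(U)=z(u_0)$, and it would fall short of $u_0$ exactly when $\Delta>0$. The prevalence then bounces on its threshold with decreasing speed, much as in the inelastic collapse of granular media [8]. The proof has to control all the later bounces.

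### B. Estimates along the campaigns

Fix $\Delta_0>0$. From now on, $c$, $C$ and $L$ depend only on the model, the thresholds, $s^\star$ and $\Delta_0$, and they are locally uniform in $s^\star$. In particular they do not depend on $\theta$, $\delta$, $I^0$, or $u_0\le\bar u:=\ln(1/s_1^\star)$. The letter $K$ denotes constants that may depend on everything except $N$ and time.

Write

$$A[u]=\begin{pmatrix}e^us_1^\star B_{11}-\gamma& e^us_1^\star b^T\\ d&A_0\end{pmatrix}.$$

By reciprocity, $A[u]$ is self-adjoint for the inner product $\langle f,f'\rangle=\sum_kf_kf_k'/(\nu_ks_k[u])$, and $A_0$ is self-adjoint for its restriction. Since $A_0$ is a proper principal submatrix of the irreducible matrix $A[0]$, its largest eigenvalue $-\kappa$ is negative. Reciprocity also gives $b^Ty=\nu_1\langle d,y\rangle$. Hence

$$
H(\zeta):=s_1^\star\big(B_{11}+b^T(\zeta-A_0)^{-1}d\big)=h_0+\sum_l\frac{h_l}{\zeta+\kappa_l},\tag{9}
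$$

with $h_0\ge0$, $h_l>0$ and $\kappa_l\ge\kappa$.

Let $\mathbf e$ be the first basis vector. Let $\zeta_0=\sigma[u]>\zeta_1>\cdots$ be those eigenvalues of $A[u]$ whose spectral projectors $P_i$ satisfy $P_i\mathbf e\ne0$. The other eigenspaces have zero first coordinate. By Cauchy interlacing, $\zeta_i\le-\kappa$ for $i\ge1$. With $\omega_i=(P_i\mathbf e)_1$, the Schur complement formula gives

$$\sum_i\frac{\omega_i}{\zeta-\zeta_i}=\frac1{\zeta+\gamma-e^uH(\zeta)}.\tag{10}$$

Therefore $H(\zeta_i)=e^{-u}(\zeta_i+\gamma)$ and $\omega_i=1/(1-e^uH'(\zeta_i))$. For $|u|\le\bar u$, the first identity keeps $\zeta_i$ away from the poles of $H$. The second then gives $\omega_i\ge\omega_\star$, for some $\omega_\star\in(0,1]$ independent of $u$.

In the following lemmas it is assumed that

$$u_0+\delta\le\varepsilon^3\theta,\qquad |I^0|\le\varepsilon\,\omega_\star u_0,\tag{11}$$

where $\varepsilon\in(0,1)$ is small enough in terms of the constants $c$, $C$ and $L$.

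For $x=(1+\xi)\tilde I_1$ with $0\le\xi\le1$, formula (2) gives $v\asymp\theta\min\{\xi/\delta,1\}$ and $\Theta\asymp\xi v$, with absolute constants. Thus, for $x\le2\tilde I_1$,

$$v^2\le K\Theta,\qquad\text{and}\qquad\Theta\le C\varepsilon^3v^2\ \text{ if } v<\theta.\tag{12}$$

Let $T_*\le\infty$ be the first time at which $u=-u_0$, and let $t_0$ be the first time at which $x=\tilde I_1$.

**Lemma 2.** *Up to time $T_*$, one has $x\le2\tilde I_1$, $I_j<\tilde I_j$ for $j\ge2$, and $|s(t)-s[u(t)]|\le C(1+t)/N$. Moreover,*

$$\dot I=A[u(t)]I+E(t),\qquad E\le0,\quad|E(t)|\le C(1+t)/N.\tag{13}$$

*In particular $g\le e^u\rho-\gamma$, with equality if $N=\infty$.*

**Proof.** Choose $\xi_0\in(0,1]$ with $(1+\xi_0)I_j^\star<\tilde I_j$ for $j\ge2$. By (11), $I^0\le I^\star/2$. One has $\dot y\le A_0y+xd$ and $A[0]I^\star=0$. As long as $x\le(1+\xi_0)\tilde I_1$, the comparison principle therefore gives $I\le(1+\xi_0)I^\star$.

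During that time $g\le C$ wherever $v>0$. By (7), $\Theta(x)\le Cu_0$ as long as also $t\le T_*$. On the other hand,

$$\Theta((1+\xi_0)\tilde I_1)\ge c\,\theta\min\{1/\delta,1\}\ge cu_0\varepsilon^{-3}.$$

So $x$ cannot reach $(1+\xi_0)\tilde I_1$ by time $T_*$, and only class 1 is vaccinated. Integrating (3) gives $1-C(1+t)/N\le s_k(t)/s_k[u(t)]\le1$, and (13) follows. $\square$

Let $\mu(u)=\gamma z(u)e^{-u}$, which is the value of $\rho$ on the Perron vector of $A[u]$. The next lemma shows that, up to a small error, class 1 never grows faster than the current Perron rate.

**Lemma 3.** *Let $\eta(t)=(1+t)/N+\varepsilon e^{-\kappa t}\max\{u(t),0\}$. At every time $t\le T_*$ with $x(t)\ge\tilde I_1$,*

$$\rho\le\mu(u)+C\eta,\qquad -C\eta\le\dot\rho\le L(\mu(u)-\rho)+C\eta.\tag{14}$$

*If $N=\infty$, then also $\rho(t_0)\ge\mu(u_0)-C\varepsilon u_0$.*

**Proof.** Fix such a time $t$. Use the spectral data of the frozen matrix $A=A[u(t)]$, and put $x_i=(P_iI(t))_1$. For $\tau\le t$, (13) reads

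$$\dot I(\tau)=AI(\tau)+(e^{u(\tau)}-e^{u(t)})F(\tau)\,\mathbf e+E(\tau).$$

Hence, for $i\ge1$,

$$
x_i=e^{\zeta_it}(P_iI^0)_1+\omega_i\int_0^te^{\zeta_i(t-\tau)}(e^{u(\tau)}-e^{u(t)})F(\tau)\,d\tau+O\Big(\frac{1+t}N\Big).\tag{15}
$$

The second term is non-negative because $u$ is nonincreasing. The first term is at most $C\varepsilon\omega_\star u_0e^{\zeta_it}$ in absolute value, which is at most $C\eta$ if $u(t)\ge u_0/2$.

If $u(t)<u_0/2$, restrict the integral to $[0,t_0]$. There $u=u_0$ and $e^{u_0}F\ge\dot x$, so the second term is at least

$$\omega_\star e^{\zeta_it}(1-e^{-u_0/2})(\tilde I_1-x(0))\ge c\,\omega_\star u_0e^{\zeta_it}.$$

It then dominates the first term. In both cases $x_i\ge-C\eta$. Also $x_0\ge0$, since $P_0=r\ell^T$.

The numbers $q_i=x_i/x$ are bounded, have sum one, and satisfy $q_i\ge-C\eta$. Put $\beta_i=\zeta_0-\zeta_i\in[0,L]$ and $\bar\beta=\sum_i\beta_iq_i$. At time $t$,

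$$e^uF=\sum_i(\zeta_i+\gamma)x_i,\qquad e^u\dot F=\sum_i\zeta_i(\zeta_i+\gamma)x_i+O(\eta),\qquad \dot x=\sum_i\zeta_ix_i+O(\eta).$$

It follows that

$$e^u(\mu(u)-\rho)=\bar\beta,\qquad e^u\dot\rho=\sum_iq_i(\beta_i-\bar\beta)^2+O(\eta).$$

This gives $\rho\le\mu(u)+C\eta$ and $\dot\rho\ge-C\eta$. The remaining inequality in (14) follows from

$$\sum_iq_i(\beta_i-\bar\beta)^2=\sum_iq_i\beta_i^2-\bar\beta^2\le L\bar\beta+C\eta .$$

For $N=\infty$ and $t=t_0$, only the first term of (15) is present, so $|\bar\beta|\le C\varepsilon u_0$. $\square$

The criterion propagates from the initial state to every state closer to herd immunity. The proof is given in the Appendix.

**Lemma 4.** *If $\Delta\ge\Delta_0$, then $Z(u)-z(u)\ge cu$ for all $u\in(0,u_0]$.*

**Lemma 5.** *Let $\Delta\ge\Delta_0$. If $N=\infty$, then $u(t)>0$ for all $t$. For finite $N$, there is $K$ such that $1+t\le N/K$ implies $t<T_*$ and $u(t)\ge-K(1+t)/N$.*

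**Proof.** Fix $T$ such that $\bar\eta:=(1+T)/N<\varepsilon u_0$. Let $t_1$ be the first time in $[0,T]$ at which $u=\bar\eta/\varepsilon$, or $t_1=T$ if there is none. On $[0,t_1]$ one has $\eta\le2\varepsilon u$. The main step is to prove that

$$v\le Ku\quad\text{on }[0,t_1].\tag{16}$$

It suffices to consider a time $t'<t_1$ at which $v>u/\varepsilon$. Let $t_a$ be the last earlier time at which $v=u/\varepsilon$, and put $a=u(t_a)>0$. On $[t_a,t']$ one has $x>\tilde I_1$ and $\dot u\le-u/\varepsilon$. At time $t_a$, one has $v=a/\varepsilon<\theta$, so $\Theta\le C\varepsilon a^2$ by (12).

Let $\alpha\in(0,1)$, to be chosen below, and consider the times $t\in[t_a,t']$ with $u(t)\ge\alpha a$. They satisfy $t-t_a\le\varepsilon\ln(1/\alpha)$. Since $|\mu(u)-\mu(a)|\le Ca$, Lemma 3 shows that $\psi=\rho-\mu(a)$ satisfies

$$\psi(t_a)\le C\varepsilon a,\qquad\dot\psi\le-L\psi+Ca.$$

Thus $\psi\le C_\alpha\varepsilon a$, where $C_\alpha=C(1+\ln(1/\alpha))$, and

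$$g\le\gamma\big(z(a)e^{u-a}-1\big)+C_\alpha\varepsilon a.$$

Integrating (7) gives

$$
0\le\Theta(x(t))\le\gamma\,\Phi(a-u(t))+C_\alpha\varepsilon a^2,\qquad\Phi(U):=z(a)(1-e^{-U})-U.\tag{17}
$$

By Lemma 4, $\Phi(a)=-(1-e^{-a})(Z(a)-z(a))\le-ca^2$. Moreover $|\Phi'|\le Ca$ on $[0,a]$. So $\alpha$ can be fixed, independently of $a$ and $\varepsilon$, such that $\Phi((1-\alpha)a)\le-ca^2/2$. For small $\varepsilon$, (17) then prevents $u$ from reaching $\alpha a$ on $[t_a,t']$.

At time $t'$ one therefore has $u\ge\alpha a$ and, by (17), $\Theta\le Ca^2$. Together with (12), this proves (16).

If $N=\infty$, then $\bar\eta=0$, and (16) gives $u\ge u_0e^{-Kt}$ on $[0,t_1]$. Hence $u$ never vanishes.

Now let $N$ be finite and $\bar\eta$ small. If $t_1=T$, then $u(T)>0$. Otherwise (16) and (12) give $\Theta(x(t_1))\le K\bar\eta^2$. On $[t_1,\min\{T,T_*\}]$ one has $\eta\le2\bar\eta$, so $g\le\sigma[u]+C\bar\eta$ wherever $v>0$. At a time of this interval with $u(t)<0$, (7) and (4) yield

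$$0\le K\bar\eta^2+\int_{u(t)}^{\bar\eta/\varepsilon}(\sigma[u']+C\bar\eta)\,du'\le K\bar\eta^2+C\bar\eta|u(t)|-c\,u(t)^2 .$$

Hence $u(t)\ge-K\bar\eta>-u_0$. It follows that $T<T_*$ and $u(T)\ge-K\bar\eta$. $\square$

### C. Main result

**Theorem 2.** *Fix the model, the thresholds and $s^\star$ as in Assumption 1, and let $\Delta_0>0$. There exist $\varepsilon_0,\varepsilon_1>0$ such that the following holds whenever*

$$u_0+\delta_1\le\varepsilon_0\,p_1\theta_{sup},\qquad0<|I^0|\le\varepsilon_1u_0 .$$

*(i) If $\Delta\le-\Delta_0$, the loop escapes and $\mathcal D_N$ is bounded.*

*(ii) If $\Delta\ge\Delta_0$, the loop locks. The limit solution has $\sigma(s(t))>0$ for all $t$, and it tends to $(s^\star,I^\star)$. As $N\to\infty$,*

$$I(\tau\sqrt N)\to I^\star\operatorname{sech}^2\big(\tau\sqrt{\chi/2}\big)\quad\text{for every }\tau>0,$$

$$\mathcal D_N\sim\sqrt{\frac{2N}{\chi}}\;\sum_k\gamma_{D_k}I_k^\star,\qquad\text{where}\quad\chi=\sum_k\frac{w_k(s^\star)\,\gamma_k^2\,I_k^\star}{\nu_ks_k^\star}.$$

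*The constant $\varepsilon_0$ can be chosen locally uniformly in $s^\star$.*

**Proof.** Take $\varepsilon_0=\varepsilon^3$ and $\varepsilon_1=\varepsilon\omega_\star$, so that (11) holds.

(i) Let $N=\infty$ and suppose that the loop locks. Then $u\ge0$ at all times, by Lemma 2. Consider the maximal interval starting at $t_0$ on which $x\ge\tilde I_1$. Since $\int_0^\infty\eta\le\varepsilon u_0/\kappa$, Lemma 3 gives $\rho\ge\mu(u_0)-C\varepsilon u_0$ on this interval. With $U=u_0-u$, it follows that

$$g\ge\gamma(\hat ze^{-U}-1),\qquad \hat z:=z(u_0)-C\varepsilon u_0>Z(u_0)>1 .$$

Thus $x$ crosses its threshold at $t_0$, and (7) gives

$$\Theta(x)\ge\gamma(1-e^{-U})(\hat z-Z(U))\ge\gamma(1-e^{-U})(\hat z-Z(u_0)).$$

The right-hand side is positive and nondecreasing for $t>t_0$. The campaign therefore never ends, and $v$ is eventually bounded away from zero. This contradicts $u\ge0$.

(ii) The following fact will be used twice. Since $e^{A(s^\star)t}\to r(s^\star)\ell(s^\star)^T$, Gronwall's inequality shows that $I/V$ is arbitrarily close to $r(s^\star)$ whenever $s$ has stayed close enough to $s^\star$ during a preceding interval of large enough fixed length.

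Consider first the limit solution. By Lemma 5, $u>0$, so $\sigma>0$. By Lemma 1, $\int_0^\infty\sigma<\infty$. Hence $u\to0$, $V$ has a limit $V_\infty>0$, and $I\to V_\infty r(s^\star)$. If $V_\infty>\tilde I_1$, then $u\to-\infty$. If $V_\infty<\tilde I_1$, then $u$ is eventually constant and hence zero. Both are impossible, so $I\to I^\star$.

Now let $N\to\infty$. Choose $t_N\to\infty$ so slowly that $t_N=o(\sqrt N)$ and that $(u,s,I)$ is within $o(1)$ of the limit solution on $[0,t_N]$. Lemmas 2 and 5 and the monotonicity of $u$ give $u=o(1)$ and $s=s^\star+o(1)$, uniformly on $[t_N/2,N^{2/3}]$. Define

$$G_N(\tau)=\int_{t_N}^{t_N+\tau\sqrt N}\sigma(s(t))\,dt.$$

The estimates below are uniform for $\tau$ in bounded subsets of $[0,\infty)$. By (5) and the fact above,

$$I(t_N+\tau\sqrt N)=e^{G_N(\tau)}(I^\star+o(1)).\tag{18}$$

By (7), $\Theta(x(t))\le\Theta(x(t_N))+C(u(t_N)-u(t))=o(1)$. So $x\le\tilde I_1+o(1)$, and $G_N\le o(1)$. Lemmas 2 and 5 give $\sigma(s(t))\ge-K(1+t)/N$, that is,

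$$G_N'(\tau)\ge-K\tau-o(1).\tag{19}$$

Finally, $(BI^\star)_k=\gamma_kI_k^\star/s_k^\star$. Hence (3), (4) and (18) give

$$G_N''=-(\chi+o(1))e^{G_N}-Nw_1(\sigma+\gamma)\,v.\tag{20}$$

Fix a small $\tau_0>0$. For large $N$, (19) and (20) give $G_N\ge-1$ and $G_N''\le-\chi/3$ on $[0,\tau_0]$. Since $G_N(0)=0$,

$$G_N(\tau_0)\le2G_N(\tau_0/2)-\frac{\chi\tau_0^2}{12}\le-\frac{\chi\tau_0^2}{13}.$$

By concavity, $G_N$ is nonincreasing from $\tau_0$ on. By (18), $x<\tilde I_1$ there, so the last term of (20) vanishes. By (19), both $G_N(\tau_0)$ and $G_N'(\tau_0)$ are $O(\tau_0)+o(1)$.

Let $N\to\infty$ and then $\tau_0\to0$. By continuous dependence, $G_N$ converges locally uniformly to the solution of $G''=-\chi e^G$ with $G(0)=G'(0)=0$. This solution is $e^{G}=\operatorname{sech}^2(\tau\sqrt{\chi/2})$, which proves the limit of $I(\tau\sqrt N)$. The formula for $\mathcal D_N$ follows by dominated convergence, using Theorem 1. $\square$

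The condition on the seed does not involve $\theta_{sup}$. Theorem 2 and Proposition 1(b) can therefore be applied to the same epidemic.

**Corollary 1.** *Let Assumption 1 hold with $\Delta>0$. Fix the ramp widths and a small enough seed. Then $\mathcal D_N$ is bounded for every small enough $\theta_{sup}$, and it is of order $\sqrt N$ for every large enough $\theta_{sup}$.*

For weak outbreaks and narrow ramps, no large capacity is needed, and the last two items of Assumption 1 are automatic for generic thresholds.

**Corollary 2.** *Let $n\ge2$, let contacts be reciprocal, and fix any $\theta_{sup}>0$. Let $s^\circ\in(0,1)^n$ satisfy $\sigma(s^\circ)=0$, and suppose that $r_k(s^\circ)/\tilde I_k$ has a unique maximizer, labeled $k=1$. Let $\delta_1$ be small enough, and let $s^0$ be close enough to $s^\circ$ with $\sigma(s^0)>0$. Then, for every small enough seed, the loop escapes if $w_1(s^\circ)>1/2$, and the conclusions of Theorem 2(ii) hold if $w_1(s^\circ)<1/2$.*

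**Proof.** By (4) and the implicit function theorem, Assumption 1 holds, with $s^\star\to s^\circ$ and $u_0\to0$ as $s^0\to s^\circ$. Moreover $Z(u)=1+u/2+O(u^2)$ and, by (4), $z(u)=1+w_1(s^\star)u+O(u^2)$. So $\Delta\to\frac12-w_1(s^\circ)$. Theorem 2 applies because $\varepsilon_0$ is locally uniform in $s^\star$. $\square$

At most one class can have a weight above $1/2$. In this regime, the outcome depends on whether such a class is the one that triggers the alert.

### D. Number of campaigns

According to [1, Property 1], the feedback switches finitely many times along each trajectory. The next result shows that no bound independent of $N$ exists in general.

**Proposition 2.** *In case (ii) of Theorem 2, suppose that $\bar\gamma:=\gamma-s_1^\star B_{11}<2\kappa$. If $\varepsilon_0$ is small enough, then for almost every admissible seed the number of campaigns tends to infinity with $N$.*

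**Proof.** The limit solution solves the system $\dot u=-v(x)$, $\dot I=A[u]I$ in $\mathbb R^{n+1}$. Since $u>0$ and $u\to0$, it has $x>\tilde I_1$ at arbitrarily large times. If it also has $x<\tilde I_1$ at arbitrarily large times, the claim follows from convergence on bounded intervals.

Otherwise it eventually solves the analytic system in which $\varphi$ is replaced by $\frac4\pi\arctan$, and it tends to the equilibrium $(0,I^\star)$. The characteristic polynomial at this equilibrium is

$$\zeta\det(\zeta-A[0])+\Omega^2\det(\zeta-A_0),\qquad\Omega^2=\frac{4\gamma\theta}{\pi\delta}\ge\frac{4\gamma}{\pi\varepsilon_0}.$$

As $\Omega\to\infty$, $n-1$ roots tend to the eigenvalues of $A_0$. The other two are $\pm i\Omega(1+o(1))$, and their sum tends to $\operatorname{tr}A[0]-\operatorname{tr}A_0=-\bar\gamma$. The first row of $A[0]I^\star=0$ shows that $\bar\gamma>0$.

For small $\varepsilon_0$, the equilibrium is therefore a sink whose rightmost eigenvalues form a simple nonreal pair. The corresponding eigenvector has a nonzero $x$-component, since otherwise $A_0$ would have a nonreal eigenvalue.

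By the non-leading manifold theorem [9, Section 2.6], such a sink has a smooth local invariant manifold of codimension two, and all the other nearby trajectories approach the sink tangentially to the plane of the rightmost pair. These trajectories rotate with a nonzero limiting angular speed, so $x-\tilde I_1$ changes sign infinitely often along them.

The limit solution must therefore lie on this $(n-1)$-dimensional manifold at some integer time. The flow maps are locally bi-Lipschitz, so the corresponding seeds form a set of Hausdorff dimension at most $n-1$. This set has measure zero in $\mathbb R^n$. $\square$

## V. Examples

Locking occurs even when the classes are epidemiologically identical. Take $M_{kj}=m\nu_j$, $\gamma_k=\gamma$, $s^0=(1,\dots,1)$ and $\mathcal R=\lambda m/\gamma$. Then

$$\sigma(s)=\gamma\Big(\mathcal R\sum_k\nu_ks_k-1\Big),\qquad r_k\propto\nu_ks_k,\qquad 1-s_1^\star=\frac{1-1/\mathcal R}{\nu_1}.$$

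Here $\chi=\gamma^2\mathcal R|I^\star|$, so a locked outbreak infects asymptotically $\sqrt{2N|I^\star|/\mathcal R}$ individuals. In both examples below, the seed is small and $\theta_{sup}$ is large.

### A. Equal thresholds

Let $\mathcal R=1.1$ and $\nu=(0.4,0.3,0.3)$, and take $\tilde I_k=20$ for all $k$, as in [1]. Then $s_1^\star=17/22$ and $I^\star\approx(20,19.4,19.4)$, so Assumption 1 holds. Since $Z(u_0)=\frac{22}5\ln\frac{22}{17}\approx1.134>\mathcal R$, the loop locks, with about $10.3\sqrt N$ infections.

Moreover $\bar\gamma=0.66\gamma<2\kappa=0.68\gamma$, so Proposition 2 applies. If the same population is treated as a single class, the number of infections is bounded, by Proposition 1(a).

### B. A strongly supercritical outbreak

Let $\mathcal R=2$, $n=2$ and $\tilde I_2>4\tilde I_1$. For $\nu_1=0.6$, one has $s_1^\star=1/6$ and $Z(u_0)\approx2.15$, so the loop locks. For $\nu_1=0.7$, one has $s_1^\star=2/7$ and $Z(u_0)\approx1.75$, so it escapes.

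## VI. Conclusion and perspectives

Under the threshold feedback (2) with irreducible contacts, the death toll and the duration of the outbreak are $O(\sqrt N)$, and this order is attained. For reciprocal contacts, one triggered class, short campaigns and a small seed, the sign of $\Delta$ separates a bounded toll from a toll of order $\sqrt N$. Proposition 1(c) provides a remedy for small seeds: thresholds proportional to the age profile of the growing outbreak exclude locking.

Several questions remain. The borderline case $\Delta=0$ and intermediate vaccination speeds are not covered by Theorem 2. When several classes are triggered, or when contacts are not reciprocal, Section III still applies, but no sharp criterion has been obtained. It would also be useful to know how locking is affected by demographic noise and by the observer used in [1].

## Appendix: Proof of Lemma 4

By (10), $\sigma[u]+\gamma=e^uH(\sigma[u])$, and in particular $H(0)=\gamma$. Thus, for $u\ge0$, the number $z=z(u)$ solves

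$$zf(z)=e^u,\qquad f(z):=\frac{\gamma}{H(\gamma(z-1))}.$$

On $[1,\infty)$, the function $f$ is nondecreasing, with $f(1)=1$. It is also concave. Indeed, (9) and the Cauchy–Schwarz inequality give $2H'^2\le HH''$ on $[0,\infty)$, that is, $(1/H)''\le0$.

Let $W(u)=(e^u-1)/u$, so that $ZW=e^u$ and $Z-1=uW'/W$. Define

$$Q(u)=\frac{f(Z)-1}{Z-1}-\frac{W-1}{Z-1}.$$

The first quotient is nonincreasing in $u$, by concavity. The second equals

$$\frac{W^2-W}{uW'}=\frac{\sum_{k\ge1}(2^{k+2}-k-4)\,u^k/(k+2)!}{\sum_{k\ge1}k(k+2)\,u^k/(k+2)!}.$$

The ratios of the coefficients begin with $1$ and $5/4$. They keep increasing, because for $k\ge2$ the passage from $k$ to $k+1$ more than doubles $2^{k+2}-k-4$ and less than doubles $k(k+2)$. A quotient of two convergent power series with positive coefficients and nondecreasing coefficient ratios is nondecreasing for $u>0$ [10]. Hence $Q$ is nonincreasing.

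Finally,

$$Z(Z-1)Q=Zf(Z)-zf(z).$$

The derivative of $z\mapsto zf(z)$ lies in $[1,C]$ on the relevant bounded range, and $Z(Z-1)\asymp u$. So $Q(u)$ is the product of $(Z(u)-z(u))/u$ and a factor in $[c,C]$. If $\Delta\ge\Delta_0$, then $Q(u)\ge Q(u_0)\ge c$ for $u\le u_0$, and the lemma follows. $\square$

## References

[1] C. Sonveaux, C. Prieur, G. Besançon and J. J. Winkin, "Observer-based output feedback for an age-structured SIRD model," arXiv:2410.19481, 2024.

[2] K. Muqbel, A. Dénes and G. Röst, "Optimal temporary vaccination strategies for epidemic outbreaks," in *Trends in Biomathematics*, Springer, 2019.

[3] C. Sonveaux, M. Dumont, M. Fiacchini and M. Ajami, "An age-structured vaccination strategy for epidemic containment: a model predictive control approach," arXiv:2602.14758, 2026.

[4] W. O. Kermack and A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proc. Roy. Soc. London A*, vol. 115, pp. 700–721, 1927.

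[5] F. Radicchi and G. Bianconi, "Epidemic plateau in critical SIR dynamics with non-trivial initial conditions," arXiv:2007.15034, 2020.

[6] G. Ariel and Y. Louzoun, "Self-driven criticality in a stochastic epidemic model," arXiv:2101.05383, 2021.

[7] V. Buendía, S. di Santo, J. A. Bonachela and M. A. Muñoz, "Feedback mechanisms for self-organization to the edge of a phase transition," arXiv:2006.03020, 2020.

[8] S. McNamara and W. R. Young, "Inelastic collapse and clumping in a one-dimensional granular medium," *Phys. Fluids A*, vol. 4, pp. 496–504, 1992.

[9] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*, World Scientific, 1998.

[10] M. Biernacki and J. Krzyż, "On the monotonity of certain functionals in the theory of analytic functions," *Ann. Univ. Mariae Curie-Skłodowska Sect. A*, vol. 9, pp. 135–147, 1955.
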